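# Upper and Lower Bounds for Complete Linkage with Near-Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete linkage builds a hierarchical clustering by always performing the merge of smallest diameter (or radius). Arutyunova, Großwendt, Röglin, Schmidt and Wargalla proved that in general metric spaces its $k$-clustering can be worse than the optimum by a factor of $\Omega(k)$, however ties are broken. We ask what happens if all merges within a factor $c$ of the cheapest one count as tied, and the algorithm may choose among them.

For the diameter, the best achievable approximation ratio is $k^{\Theta(1/\log\log k)}$ for every fixed $1<c\le\sqrt2$. This range is exact: for every $c>\sqrt2$ the ratio drops to $(\log k)^{O(1)}$. For the radius and $c=1+\epsilon\le2$, the ratio is $\Theta(\min\{k,1/\epsilon\})$. The upper bounds come from efficient algorithms that serve all $k$ at once. The lower bounds hold for every admissible sequence of merges.

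**Keywords and phrases** Hierarchical Clustering, Complete Linkage, Tie-Breaking, $k$-Center, $k$-Diameter

## 1 Introduction

In the *$k$-diameter* and *$k$-center* problems, a finite metric space is to be split into $k$ clusters so that the largest diameter, respectively radius, is small. A *hierarchical clustering* provides nested solutions for all $k$. The natural greedy method is *complete linkage*, which starts from singletons and repeatedly joins the two clusters whose union is cheapest.

Arutyunova et al. [3] showed that this method can lose a factor of $\Omega(k)$, as much as single linkage. Their first instance relies on unfavorable ties. They then remove the ties, so that no tie-breaking rule helps. Even so, the bad merges win only narrowly: in the last rounds, a competing merge is more expensive by a factor of just $1+O(1/k)$. This suggests the following question.

*How good can complete linkage become if it may also break near-ties in its favor?*

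Call a sequence of merges a *$c$-run* if each merge costs at most $c$ times as much as the cheapest merge available at that moment. We study the worst-case approximation ratio $\alpha_c(k)$ of the best $c$-run. It measures how far one has to depart from the greedy rule to obtain a good clustering.

**Related work.** Without any restriction on the merges, both objectives admit hierarchical 8-approximations [5, 7]. For exact complete linkage, Dasgupta and Long [7] proved a lower bound of $\Omega(\log k)$. Arutyunova et al. [3] raised it to $\Omega(k)$ and proved upper bounds of $O(k)$ for the radius and $O(k^2)$ for the diameter. The latter became $O(k^{1.59})$ in their journal version and $O(k^{1.30})$ in work of Dasgupta and Laber [6]. In normed spaces of fixed dimension, Ackermann et al. [2] proved a ratio of $O(\log k)$, which Großwendt and Röglin [10] improved to $O(1)$.

Approximate merges are an established way of making agglomerative clustering faster or more parallel [1, 4, 8, 11]. We know of no earlier work that uses this freedom to get below the $\Omega(k)$ bound, or that proves limits on what it can achieve.

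**Our Results.** In the following table, $c$ is fixed in the diameter rows.

| Objective | Tolerance | Ratio of the best $c$-run |
|---|---|---|
| both | $c=1$ | $\Omega(k)$ [3] |
| radius | $c=1+\epsilon\le 2$ | $\Theta(\min\{k,1/\epsilon\})$ (Theorems 3, 8) |
| diameter | $1<c\le\sqrt2$ | $k^{\Theta(1/\log\log k)}$ (Theorems 3, 9) |
| diameter | $c>\sqrt2$ | at most $(\log k)^{O(1)}$ (Theorem 14) |

Any fixed tolerance therefore makes the ratio subpolynomial. It is enough to round the distances up to powers of $c$ and run complete linkage with a suitable tie-breaking rule. The two objectives, although they differ by at most a factor of two, behave very differently. We also determine the dependence on the tolerance: for fixed $c=1+\epsilon\le\sqrt2$ and large $k$, the ratio for the diameter is $\big(\Theta(1/\epsilon)\big)^{\log k/\log\log k}$.

For $c>2$ a constant ratio is easy to obtain (Section 4.1). We leave open whether it is possible for all $c>\sqrt2$.

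**Techniques.** For the radius, two clusters with nearby centers can be merged at little extra cost. For the diameter, clusters that touch can still be expensive to merge because they have different shapes. Our lower bound writes a binary name into the shape of every cluster, so that clusters with different names are expensive to merge. Names have $O(\log k)$ bits, and a point stores only one bit per scale. Each scale therefore multiplies the number of optimal clusters by $O(\log k)$, which leaves room for about $\log k/\log\log k$ scales. To obtain the dependence on $\epsilon$, we combine the names with the idea from [3] of merging shifted copies.

The matching algorithm first merges clusters of similar shape. If many clusters survive near a point, then many well-separated points must lie nearby. This way of counting shapes goes back to [2], where a volume bound limits the number of such points. We have no volume bound, so we iterate over the scales until we have found more than $k$ separated points. The passage from few clusters per optimal cluster to $k$ clusters in total is in the spirit of [10].

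The threshold $\sqrt2$ appears because the tolerance can be used twice. By merging pairs ahead of time, we arrange that a leftover cluster of diameter $x$ does not obstruct the run until the cheapest merge costs about $cx$. At that moment merges of cost about $c^2x>2x$ are allowed, and these join touching clusters of any shape. All other clusters arise from pairings alone, so they have far fewer possible shapes.

## 2 Preliminaries

Let $(P,\mathrm{dist})$ be a metric space with $n$ points. As in [3], the cost of a cluster $C$ is either its diameter or its radius $\min_{z\in C}\max_{x\in C}\mathrm{dist}(z,x)$. The cost of a clustering is the largest cost of one of its clusters. We fix an optimal $k$-clustering, whose members we call *optimal clusters*, and denote its cost by $\mathrm{opt}_k$. Balls and neighborhoods are closed, logarithms are binary, and $[s]=\{1,\dots,s\}$.

▶ **Definition 1.** *A hierarchical clustering $(\mathscr C_k)_{k=1}^n$ is a* $c$-run *if each $\mathscr C_{k-1}$ arises by merging clusters $A,B\in\mathscr C_k$ with*
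$$\mathrm{cost}(A\cup B)\le c\cdot\min_{A'\ne B'\in\mathscr C_k}\mathrm{cost}(A'\cup B').$$
*We let $\alpha_c(k)$ be the supremum, over all finite metric spaces with $n>k$, of the smallest value of $\mathrm{cost}(\mathscr C_k)/\mathrm{opt}_k$ attained by a $c$-run.*

A clustering is *$x$-stable* if the union of any two of its clusters costs more than $x$. It is *$x$-saturated* if in addition its own cost is at most $x$. To *saturate at $x$* means to perform merges of cost at most $x$ for as long as possible.

▶ **Lemma 2.** *Starting from an $x$-stable clustering, any sequence of merges of cost at most $cx$ each is allowed in a $c$-run.*

**Proof.** It suffices to show that every union $U$ of at least two of the original clusters costs more than $x$. Choose original clusters $A\ne B$ in $U$. For the radius, choose them so that $A$ contains an optimal center of $U$. Then $\mathrm{cost}(U)\ge\mathrm{cost}(A\cup B)>x$. ◀

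For fixed $c$, all algorithms below run in time polynomial in $n$ and in the logarithm of the ratio of the largest to the smallest positive distance.

## 3 Lower Bounds for Complete Linkage with Near-Ties

▶ **Theorem 3.** *Let $c=1+\epsilon$.*

1. *For the diameter and fixed $0<\epsilon\le\sqrt2-1$, we have*
$$\alpha_c(k)\ge\max\Big\{\sqrt2,\frac1{3\epsilon}\Big\}^{(1-o(1))\log k/\log\log k}.$$
2. *For the radius and $0<\epsilon\le1$, we have $\alpha_c(k)=\Omega(\min\{k,1/\epsilon\})$.*

Both instances have the form $P=X_1\times\dots\times X_H\times[k+1]$. For $x\ne y$, let $\ell(x,y)\in[H+1]$ be the last coordinate in which $x$ and $y$ differ, and set $\ell(x,x)=0$. A *$j$-block* is a maximal set of points that agree in all coordinates after the $j$-th. Thus the 0-blocks are the singletons, there are $k+1$ many $H$-blocks, and $P$ is the only $(H+1)$-block.

▶ **Lemma 4.** *Suppose that for every $0\le j<H$ there is a number $u_j$ with the following properties.*

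- *(a) Every clustering that consists of unions of $j$-blocks and properly refines the $(j+1)$-blocks admits a merge of cost at most $u_j$.*
- *(b) Every union of $j$-blocks that is not contained in a $(j+1)$-block costs more than $cu_j$.*

*Then every $c$-run satisfies $\mathrm{cost}(\mathscr C_k)>u_{H-1}$.*

**Proof.** Once a $c$-run has formed the $j$-blocks, (a) and (b) forbid every merge across $(j+1)$-blocks until all of these are complete. By induction, $\mathscr C_{k+1}$ consists of the $H$-blocks. The next merge falls under (b) with $j=H-1$. ◀

### 3.1 A Lower Bound for Diameter-Based Cost

If $\epsilon\le1/4$, put $m=\lfloor1/\epsilon\rfloor-3$ and $\rho=(m+3)/2$. Otherwise put $m=0$ and $\rho=\sqrt2$. In both cases $\rho\ge\max\{\sqrt2,1/(3\epsilon)\}$. The case $m=0$ already contains the main idea. Let
$$s=\lceil(m+3)\log k\rceil,\qquad h=\left\lfloor\frac{\log k}{\log(2(m+1)^2s)}\right\rfloor,\qquad H=h(m+1),$$
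and assume that $k$ is large enough for $h\ge1$.

We divide the first $H$ coordinates into $h$ *stages*. For $0\le t\le m$, we write $j=(\sigma,t)$ for the index $j=(\sigma-1)(m+1)+t+1$. Coordinate $(\sigma,0)$ takes values in $\{0,\dots,m\}\times[s]$. Coordinates $(\sigma,1),\dots,(\sigma,m)$ take values in $\{0,1\}$, and $\phi_\sigma(x)$ denotes their sum. We have
$$|P|=(k+1)\big((m+1)s\,2^m\big)^h\le k^{m+3}\le2^s.$$
Hence, for each $j$, we can give the $j$-blocks distinct *names* in $\{-1,1\}^s$.

For $j=(\sigma,t)$ with any $\sigma\geq 1$, define
$$w_j=(t+2)\rho^\sigma,\qquad \kappa_j=(t+4)\rho^\sigma,$$
and set $\kappa_0=w_2$. The sequence $(w_j)$ is increasing, $\kappa_0\le3\rho$, and
$$c\,w_{j+1}\le\kappa_j\le w_{j+2}\qquad\text{for all }j\ge0.\tag{1}$$
For $m=0$, this holds because $\kappa_j=w_{j+2}=\sqrt2\,w_{j+1}$. For $m\ge1$ and $j=(\sigma,t)$, we have $w_{j+1}=(t+3)\rho^\sigma$ and $c\le\frac{m+4}{m+3}\le\frac{t+4}{t+3}$. Moreover, $w_{j+2}=\kappa_j$ if $t<m$, and $w_{j+2}=\frac32(m+3)\rho^\sigma\ge\kappa_j$ if $t=m$. The remaining case $j=0$ follows from $w_2=\frac32w_1$.

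For $j=(\sigma,t)\le H$, define $v_j(x)\in\mathbb R^s$ as follows. If coordinate $(\sigma,0)$ of $x$ equals $(t,i)$ for some $i$, then $v_j(x)=2be_i$. Here $e_i$ is the $i$-th unit vector and $b$ is the $i$-th entry of the name of the $(j+1)$-block containing $x$. Otherwise $v_j(x)=0$. Consider the pseudometrics
$$d_0(x,y)=\kappa_0\cdot\mathbf 1_{\ell(x,y)\ge2},$$
$$d_j(x,y)=\rho^\sigma\Big(\min\{|\phi_\sigma(x)-\phi_\sigma(y)|,\,t\}+\|v_j(x)-v_j(y)\|_\infty\Big).$$
Note that $d_j\le\kappa_j$ everywhere. Let $d=\max_{0\le j\le H}d_j$, and for $x\ne y$ set
$$\mathrm{dist}(x,y)=d(x,y)+2^{\ell(x,y)-H-1}.$$
The second term is an ultrametric bounded by 1, so $\mathrm{dist}$ is a metric.

▶ **Lemma 5.** *If $x,y$ lie in the same $l$-block, where $1\le l\le H$, then $d(x,y)\le w_l$.*

**Proof.** For $j\le l-2$, inequality (1) gives $d_j(x,y)\le\kappa_j\le w_l$. If $l=1$, then $d_0(x,y)=0$.

It remains to consider $j=(\sigma,t)\ge\max\{1,l-1\}$. Then $x$ and $y$ lie in the same $(j+1)$-block, so $\|v_j(x)-v_j(y)\|_\infty\le2$. For $j=l-1$ this yields $d_j(x,y)\le w_j\le w_l$.

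For $j\ge l$, write $l=(\sigma',t')$. If $\sigma=\sigma'$, then $|\phi_\sigma(x)-\phi_\sigma(y)|\le t'$, so $d_j(x,y)\le(t'+2)\rho^\sigma=w_l$. If $\sigma>\sigma'$, then $x$ and $y$ agree from stage $\sigma$ onward, so $d_j(x,y)=0$. ◀

▶ **Lemma 6.** *Let $0\le j<H$, and let $A,B$ be $j$-blocks in different $(j+1)$-blocks. Then $d(x,y)\ge\kappa_j$ for some $x\in A$ and $y\in B$.*

**Proof.** For $j=0$, use $d_0$. Now let $j=(\sigma,t)$. The names of the two $(j+1)$-blocks differ in some entry $i$.

Within $A$ and within $B$, the coordinates $(\sigma,0),\dots,(\sigma,t)$ can be chosen freely. Set coordinate $(\sigma,0)$ of both $x$ and $y$ to $(t,i)$. This gives $\|v_j(x)-v_j(y)\|_\infty=4$. In each of the two blocks, $\phi_\sigma$ still ranges over $t+1$ consecutive integers, so we can also arrange $|\phi_\sigma(x)-\phi_\sigma(y)|\ge t$. Then $d_j(x,y)=\kappa_j$. ◀

▶ **Lemma 7.** *We have $\mathrm{opt}_k\le4\rho$.*

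**Proof.** The *type* of $x$ records three things for every stage $\sigma$: the value $(t,i)$ of coordinate $(\sigma,0)$, the sign of the nonzero entry of $v_{(\sigma,t)}(x)$, and the number $\phi_\sigma(x)$. There are at most $(2(m+1)^2s)^h\le k$ types. Points of equal type have $d_j=0$ for all $j\ge1$. Their distance is therefore at most $\kappa_0+1\le4\rho$. ◀

**Proof of Theorem 3 (diameter).** Apply Lemma 4 with $u_j=w_{j+1}+2^{j-H}$. Lemma 5 gives (a). By Lemma 6, inequality (1) and $c<2$, a union as in (b) has diameter at least
$$\kappa_j+2^{j+1-H}>c\,(w_{j+1}+2^{j-H}).$$
Thus every $c$-run has $\mathrm{cost}(\mathscr C_k)>w_H=(m+2)\rho^h$. Since $\rho\le m+2$, Lemma 7 yields
$$\alpha_c(k)\ge\rho^h/4.\tag{2}$$
For fixed $\epsilon$ we have $h=(1-o(1))\log k/\log\log k$. ◀

### 3.2 A Lower Bound for Radius-Based Cost

Here a ternary variant of the instance in [3] suffices.

**Proof of Theorem 3 (radius).** Let $H=\min\{\lceil1/\epsilon\rceil-1,\lfloor(k-1)/2\rfloor\}$. Since $\alpha_c(k)\ge1$, we may assume $H\ge1$. Take $P=\{-1,0,1\}^H\times[k+1]$. Let $\phi(x)$ be the sum of the first $H$ coordinates, write $\Delta=|\phi(x)-\phi(y)|$, and set
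$$\mathrm{dist}(x,y)=\max\big\{\Delta,\ \min\{\Delta+2,\ell(x,y)\}\big\}.$$
This is the maximum of the pseudometrics $\Delta$ and $\min\{\Delta,t\}+2\cdot\mathbf 1_{\ell(x,y)\ge t+2}$ for $0\le t<H$. It is positive for $x\ne y$, so it is a metric. The $2H+1\le k$ level sets of $\phi$ show that $\mathrm{opt}_k\le2$.

We apply Lemma 4 with $u_j=j+1$. For (a), take an unfinished $(j+1)$-block and let $z$ be its point whose first $j+1$ coordinates vanish. The whole block lies within distance $j+1$ of $z$. So we may merge the cluster of $z$ with any other cluster in the block.

For (b), let $z$ be any point of the union. The union contains a $j$-block outside the $(j+1)$-block of $z$. On this $j$-block, $\phi$ takes $2j+1$ consecutive values, so it has a point $y$ with $|\phi(y)-\phi(z)|\ge j$. Hence $\mathrm{dist}(z,y)\ge j+2>c(j+1)$, because $\epsilon H<1$. We conclude that $\alpha_c(k)\ge H/2$. ◀

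## 4 Upper Bounds for Complete Linkage with Near-Ties

In Sections 4.1 and 4.2 we let $c=1+\epsilon\le2$ and use the thresholds $t_i=c^i$ for $i\in\mathbb Z$, as is common in approximate agglomerative clustering (see, e.g., [4]). *Phase $i$* turns a $t_{i-1}$-saturated clustering $\mathscr G_{i-1}$ into a $t_i$-saturated clustering $\mathscr G_i$. It first performs some preferred merges of cost at most $t_i$ and then saturates at $t_i$. For all sufficiently small $i$, the clustering $\mathscr G_i$ consists of singletons.

By Lemma 2, the result is a $c$-run. It is also an exact run of complete linkage on the distances rounded up to powers of $c$.

### 4.1 An Upper Bound for Radius-Based Cost

For the radius, the preferred merges are those of the net-based algorithms in [5, 7].

▶ **Theorem 8.** *For the radius there is a $c$-run with $\mathrm{cost}(\mathscr C_k)\le(2c^2/\epsilon)\,\mathrm{opt}_k$ for all $k$.*

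**Proof.** In phase $i$, fix an optimal center for each cluster of $\mathscr G_{i-1}$. Select a maximal set of these centers with pairwise distances greater than $\epsilon t_{i-1}$. Merge every other cluster into one whose center is selected and lies within $\epsilon t_{i-1}$ of its own center. All resulting radii are at most $t_i$.

For $k<n$, let $i$ be minimal with $\epsilon t_{i-1}\ge2\,\mathrm{opt}_k$. In this phase each optimal cluster contains at most one selected center, so $|\mathscr G_i|\le k$. All clusters formed up to then cost at most $t_i<(2c^2/\epsilon)\,\mathrm{opt}_k$. ◀

Exact complete linkage is a $c$-run with radius $O(k)\,\mathrm{opt}_k$ [3, Theorem 9]. Together with Theorem 3, this gives $\alpha_c(k)=\Theta(\min\{k,1/\epsilon\})$.

The same proof applies to the diameter if $c>2$. One uses arbitrary points as centers and replaces $\epsilon t_{i-1}$ by $(c-2)t_{i-1}/2$, which gives the ratio $2c^2/(c-2)$.

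### 4.2 An Upper Bound for Diameter-Based Cost

From now on, cost means diameter.

▶ **Theorem 9.** *For $c=1+\epsilon$ with $0<\epsilon\le1$, there is a $c$-run such that for all $k\ge3$*
$$\mathrm{cost}(\mathscr C_k)\le(256/\epsilon)^{(1+o(1))\log k/\log\log k}\cdot\mathrm{opt}_k,$$
*where the $o(1)$ term depends only on $k$.*

For a family $\mathscr F$ of disjoint nonempty sets, let $\mathscr O_{\mathscr F}$ be the set of optimal clusters hit by its members. For a positive integer $D$, we call a family *$D$-sparse* if each of its subfamilies $\mathscr F$ satisfies $|\mathscr F|\le D|\mathscr O_{\mathscr F}|$. We first show that any $c$-run gets cheaply from a sparse clustering to $k$ clusters. Then we show how to reach a sparse clustering.

#### Part 1: From a sparse clustering to $k$ clusters

▶ **Lemma 10.** *A family that is not $D$-sparse has a subfamily $\mathscr F$ with $|\mathscr F|>D|\mathscr O_{\mathscr F}|$ in which every $O\in\mathscr O_{\mathscr F}$ is hit by more than $D$ members.*

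**Proof.** Take an inclusion-minimal subfamily satisfying the inequality. If some $O\in\mathscr O_{\mathscr F}$ were hit by at most $D$ members, removing them would preserve the inequality. ◀

▶ **Proposition 11.** *If a $c$-run passes through a $2^b$-sparse clustering of cost at most $x$, where $b\in\mathbb N$ and $x\ge\mathrm{opt}_k$, then $\mathrm{cost}(\mathscr C_k)\le(5c)^{3b}x$.*

**Proof.** Let $\mathscr H_0$ be the sparse clustering and put $x_j=(5c)^jx$. For $j\ge1$, let $\mathscr H_j$ be the last clustering of the run with cost at most $x_j$. The next merge, if there is one, costs more than $x_j$. Hence $\mathscr H_j$ is $5x_{j-1}$-stable.

Suppose that $|\mathscr H_{3b}|>k$. Apply Lemma 10 with $D=1$ to obtain $\mathscr F\subseteq\mathscr H_{3b}$. Let $Q=\bigcup\mathscr F$, and let $N_j$ be the number of clusters of $\mathscr H_j$ inside $Q$. We claim that $N_{j+1}\le\frac34N_j$ for $j<3b$.

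Call one of these $N_j$ clusters *idle* if it also belongs to $\mathscr H_{j+1}$. Every optimal cluster meeting $Q$ is hit by at least two members of $\mathscr F$. So for each idle $A$ there is another cluster $f(A)\in\mathscr H_j$ inside $Q$ that hits a common optimal cluster with $A$.

Since $\mathrm{cost}(A\cup f(A))\le3x_j$, stability implies that $f(A)$ is not idle. If $f(A)=f(B)$ for idle $A$ and $B$, then
$$\mathrm{cost}(A\cup B)\le3x_j+2\,\mathrm{opt}_k\le5x_j,$$
and hence $A=B$. Thus at most half of the clusters are idle. The others are merged in groups of at least two, which proves the claim.

Since $(4/3)^3>2$, we obtain $N_0\ge2^bN_{3b}>2^b|\mathscr O_{\mathscr F}|$. This contradicts sparsity, so $|\mathscr H_{3b}|\le k$. ◀

#### Part 2: A cheap sparse clustering

Two sets are *$\delta$-distinct* if one of them is not contained in the $\delta$-neighborhood of the other, that is, if their Hausdorff distance exceeds $\delta$.

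▶ **Lemma 12.** *Let $\mathscr F$ be a family of pairwise $\delta$-distinct nonempty subsets of $U$. Let $Z\subseteq U$ be a maximal set with pairwise distances greater than $\delta/4$. Then $|\mathscr F|\le2^{|Z|}$. If every member of $\mathscr F$ is a union of at most $q$ sets of diameter at most $\delta/2$, then $|\mathscr F|\le|Z|^q$.*

**Proof.** Map each point of $U$ to a point of $Z$ within distance $\delta/4$. Two sets with the same image have Hausdorff distance at most $\delta/2$, which gives the first bound.

For the second bound, represent a member by a $q$-tuple of its points that includes a point from each piece. If two such tuples have the same image in $Z^q$, then the members have Hausdorff distance at most $\delta$. ◀

The preferred merges of phase $i$ are as follows. Put $\delta_i=\epsilon t_{i-1}/2$ and scan the clusters of $\mathscr G_{i-1}$ in any order. If a cluster lies in the $\delta_i$-neighborhood of an earlier *leader*, assign it to that leader. Otherwise it becomes a leader itself. Then merge each leader with the clusters assigned to it.

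The resulting diameters are at most $t_{i-1}+2\delta_i=t_i$. The leaders are pairwise $\delta_i$-distinct, where $\delta_i\ge\epsilon t_i/4$, and every cluster of $\mathscr G_i$ contains one.

Fix $k<n$. Let $r_0$ be the smallest threshold that is at least $\mathrm{opt}_k$. Let $\lambda$ be the smallest power of $c$ that is at least $128/\epsilon$, and put $r_l=\lambda^lr_0$. Every $r_l$ is again a threshold.

▶ **Lemma 13.** *If $p,h$ are positive integers with $p^h>k$, then the clustering at threshold $r_h$ is $2^p$-sparse.*

**Proof.** Suppose not. Take $\mathscr F$ from Lemma 10 and let $Q=\bigcup\mathscr F$. Fix $x\in Q$ and $1\le l\le h$.

At threshold $r_l$, more than $2^p$ clusters inside $Q$ hit the optimal cluster of $x$. All of them lie in $\mathrm{Ball}(x,2r_l)$, and each contains a leader of that phase. By Lemma 12, the set $Q\cap\mathrm{Ball}(x,2r_l)$ contains $p$ points with pairwise distances greater than $\epsilon r_l/16\ge8r_{l-1}$.

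We now show by induction on $l$ that, for every $x\in Q$, the set $Q\cap\mathrm{Ball}(x,3r_l)$ contains $p^l$ points with pairwise distances greater than $r_0$. For $l=0$, take $x$ itself. For $l\ge1$, apply the hypothesis around each of the $p$ points just found. The resulting sets are more than $2r_{l-1}$ apart and lie within distance $2r_l+3r_{l-1}\le3r_l$ of $x$.

For $l=h$, we obtain more than $k$ points with pairwise distances greater than $\mathrm{opt}_k$, a contradiction. ◀

**Proof of Theorem 9.** Lemma 13 and Proposition 11 give
$$\mathrm{cost}(\mathscr C_k)\le2\cdot1000^p\,(256/\epsilon)^h\,\mathrm{opt}_k.$$
Choose $p=\lceil\log k/(\log\log k)^2\rceil+1$ and $h=\lfloor\log k/\log p\rfloor+1$. Then $h=(1+o(1))\log k/\log\log k$ and $p=o(h)$. ◀

The bounds also show how quickly the tolerance may vanish. For $\epsilon=(\log k)^{-a}$ with fixed $a>0$, inequality (2) gives a ratio of at least $k^{a/(3a+1)-o(1)}$. Thus, for $\epsilon=\epsilon(k)\le1$, the best ratio is $k^{o(1)}$ if and only if $\epsilon=(\log k)^{-o(1)}$.

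### 4.3 An Upper Bound beyond Tolerance $\sqrt2$

▶ **Theorem 14.** *For every $c>\sqrt2$ there is a $c$-run with $\mathrm{cost}(\mathscr C_k)\le(\log(k+2))^{O(1)}\,\mathrm{opt}_k$ for all $k$. The exponent depends only on $c$.*

We may assume $c\le2$. Since $c^2>2$, there is an integer $m\ge1$ such that $\beta=c^{1/(m+2)}$ satisfies $\beta^{2m+1}>2$. Put
$$\eta=\frac{\beta^{2m+1}-2}{2},\qquad\delta=\frac{(\beta-1)^2}{2\beta}.$$
Both numbers lie in $(0,1)$.

The run consists of *epochs*. An epoch with parameter $L\ge1$ turns a $\beta^e$-saturated clustering into a $\beta^{e+L+m+2}$-saturated one. We describe a single epoch, scale so that $e=0$, and call its initial clustering $\mathscr G_0$. The *level* $\mathrm{lev}(S)$ of a set $S$ is the smallest integer $i\ge0$ with $\mathrm{cost}(S)\le\beta^i$.

#### Part 1: Planning an epoch

Before merging anything, we simulate the following process. Start with $\mathscr A_0=\mathscr G_0$. In round $i=1,\dots,L$, perform three steps.

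1. Choose a maximal collection of disjoint pairs $\{A,B\}$ from $\mathscr A_{i-1}$ with $\mathrm{lev}(A\cup B)=i$. Replace each pair by its union.
2. Remove all sets of level $i-m$. These sets *retire*.
3. Scan the remaining sets. *Discard* a set if it lies in the $\delta\beta^i$-neighborhood of a set kept earlier in the scan, which we call its *host*. Otherwise keep it. The kept sets form $\mathscr A_i$.

A set of level $a\ge1$ is formed in round $a$. A set of level $a\geq0$ can retire only in round $a+m$. The sets in $\mathscr A_i$ have levels in $(i-m,i]$, and for $i\ge1$ they are pairwise $\delta\beta^i$-distinct. For $j\le i$, each of them is a union of at most $2^{i-j}$ sets from $\mathscr A_j$.

Next we collect the retired sets into *groups*, scanning them in order of non-increasing level. We identify a group with the union of its members. A set $X$ joins an existing group $G$ if
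$$\mathrm{lev}(G\cup X)=\mathrm{lev}(G)\le\mathrm{lev}(X)+m.$$
If there is no such group, $X$ founds a new one. A group has the level of its founder, which is at most $L-m$.

▶ **Lemma 15.** *Distinct groups $G,G'$ satisfy $\mathrm{lev}(G\cup G')>\min\{\mathrm{lev}(G),\mathrm{lev}(G')\}+m$.*

**Proof.** First consider retired sets $X\ne Y$ of levels $a\le b$, and let $j=\mathrm{lev}(X\cup Y)$. If $b<j\le a+m$, then both sets belong to $\mathscr A_{j-1}$ and remain unpaired in round $j$. This contradicts the maximality in step 1. Hence
$$\mathrm{lev}(X\cup Y)=b\quad\text{or}\quad\mathrm{lev}(X\cup Y)>a+m.\tag{3}$$

Now suppose that $G'$ was founded after $G$, by a set $X$ of level $a\le\mathrm{lev}(G)$. If $\mathrm{lev}(G)>a+m$, we are done. Otherwise $X$ did not join $G$ because it would have raised the level. So some member $Y$ of $G$, scanned before $X$, satisfies
$$\mathrm{lev}(X\cup Y)>\mathrm{lev}(G)\ge\mathrm{lev}(Y)\ge a.$$
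By (3), we have $\mathrm{lev}(X\cup Y)>a+m$. ◀

#### Part 2: Turning the plan into merges

For $0\le i\le L$, let $\mathscr P_i$ consist of the groups of level at most $i$ together with the sets of $\mathscr A_i$ not contained in them. For $i>L$, let $\mathscr P_i=\mathscr P_L$.

The family $\mathscr P_i$ partitions the points that have not been discarded by the end of round $i$. Indeed, for $i\le L$, a set that has retired by then has level at most $i-m$, so its group has level at most $i$. Conversely, each member of a group of level at most $i$ has either retired by then or belongs to $\mathscr A_i$.

Each member of $\mathscr P_{i-1}$ lies in a member of $\mathscr P_i$ or in a set discarded in round $i$. Since $\mathscr G_0$ is 1-stable, we have $\mathscr P_0=\mathscr G_0$.

We now define coarsenings $\mathscr K_i$ of $\mathscr P_i$, whose members we call *cores*. Some cores are *marked*. Start with $\mathscr K_0=\mathscr P_0$ and no marks. For $i=1,\dots,L+m+1$, take the marked cores of $\mathscr K_{i-1}$ together with the members of $\mathscr P_i$ outside them, and proceed as follows.

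- (i) If $i=L+1$, mark all sets of $\mathscr A_L$.
- (ii) Choose one point in every unmarked group of level $i-2m-1$. Among these points, select a maximal set of *anchors* with pairwise distances greater than $\eta$. Attach each of these groups to the group of an anchor within distance $\eta$ of its chosen point. Mark all resulting cores.
- (iii) While there are two cores whose union has diameter at most $\beta^{i-m}$, replace them by their union and mark it.

▶ **Lemma 16.** *The construction is well defined. The family $\mathscr K_i$ is $\beta^{i-m}$-stable and has cost at most $\beta^i$. Every core of $\mathscr K_{L+m+1}$ contains an anchor or a set of $\mathscr A_L$.*

**Proof.** We show inductively that every marked core is a union of groups and, for $i>L$, sets of $\mathscr A_L$, and that it contains an anchor or a set of $\mathscr A_L$. These constituents remain members of all later $\mathscr P_j$, so the construction is well defined.

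Only step (iii) needs an argument. For $i\le m$ it does nothing, because $\mathscr G_0$ is 1-stable. For $i>m$, both cores involved have level at most $i-m$. So an unmarked one cannot belong to $\mathscr A_i$ when $i\le L$, and by step (i) it cannot belong to $\mathscr A_L$ when $i>L$. It must therefore be a group.

After step (ii), every unmarked group has level at least $i-2m$. By Lemma 15, the union of two such groups has level greater than $i-m$. Thus at least one of the two cores is already marked, which completes the induction.

Stability is enforced by step (iii). A core created in step (ii) from groups of level $a=i-2m-1\ge0$ has diameter at most
$$2\beta^a+2\eta\le(2+2\eta)\beta^a=\beta^i.$$
All other cores satisfy the cost bound by construction. Finally, since groups have level at most $L-m$, every core of $\mathscr K_{L+m+1}$ is marked. ◀

It remains to put back the discarded points. Assign each core of $\mathscr K_{i-1}$ to the core of $\mathscr K_i$ that contains it. If it lies in a set discarded in round $i$, assign it to the core containing the host instead. Starting from $\mathscr G_0=\mathscr K_0$, obtain $\mathscr G_i$ from $\mathscr G_{i-1}$ by merging the clusters whose cores are assigned to the same core.

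By induction, each cluster of $\mathscr G_i$ contains its core and lies within distance $\delta(\beta+\dots+\beta^i)$ of it. Hence $\mathscr G_i$ is $\beta^{i-m}$-stable and
$$\mathrm{cost}(\mathscr G_i)\le\beta^i+\frac{2\delta\beta^{i+1}}{\beta-1}=\beta^{i+1}=c\,\beta^{(i-1)-m}.$$
By Lemma 2, the merges leading from $\mathscr G_{i-1}$ to $\mathscr G_i$ are allowed. The epoch ends by saturating $\mathscr G_{L+m+1}$ at $\beta^{L+m+2}$, which Lemma 2 also allows.

#### Part 3: A long epoch ends in a sparse clustering

▶ **Lemma 17.** *There is a positive integer $K$, depending only on $c$, with the following property. If $\mathrm{opt}_k\le\eta$ and $L\ge K\log\log(k+2)$, then the epoch ends in a $2^{KL}$-sparse clustering.*

**Proof.** Choose an integer $g$ with $\beta^g\ge12/\delta$, and put $q=2^g$ and $D=2^{2qL}$. We take $K$ large enough that $L\ge2g$.

We first show that $\mathscr A_L$ is $D$-sparse. Suppose not. Take $\mathscr F\subseteq\mathscr A_L$ from Lemma 10 and let $Q=\bigcup\mathscr F$. For $i\ge0$, define
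$$D_i=\min_{x\in Q}\big|\{F\in\mathscr F: F\cap\mathrm{Ball}(x,\beta^i)\ne\emptyset\}\big|.$$
This sequence is non-decreasing, and $D_0>D$ because $\mathrm{opt}_k<1$.

Let $g\le i\le L$ and $x\in Q$. At least $D_i$ sets of $\mathscr A_i$ lie in $Q\cap\mathrm{Ball}(x,2\beta^i)$. They are pairwise $\delta\beta^i$-distinct, and each is a union of at most $q$ sets of diameter at most $\beta^{i-g}\le\delta\beta^i/2$. Lemma 12 gives a set $Z\subseteq Q\cap\mathrm{Ball}(x,2\beta^i)$ with $|Z|\ge D_i^{1/q}$ whose pairwise distances exceed $\delta\beta^i/4\ge3\beta^{i-g}$. In particular $|Z|\le k$, so $D_i\le k^q$.

Each ball of radius $\beta^{i-g}$ around a point of $Z$ lies in $\mathrm{Ball}(x,\beta^{i+g})$ and meets at least $D_{i-g}$ members of $\mathscr F$. A cluster of $\mathscr G_0$ meets at most one of these balls, so a member of $\mathscr F$ meets at most $2^L$ of them. Since $x$ was arbitrary and $D_i\ge2^{2qL}$, we get
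$$D_{i+g}\ge2^{-L}D_i^{1/q}D_{i-g}\ge D_{i-g}^{\,1+1/(2q)}.$$
Iterating this inequality yields
$$q\log k\ge\log D_L\ge\big(1+\tfrac1{2q}\big)^{\lfloor L/(2g)\rfloor}.$$
This is false if $K$ is large enough. Hence $\mathscr A_L$ is $D$-sparse.

Anchors are selected in at most $L+1$ rounds. Since $\mathrm{opt}_k\le\eta$, an optimal cluster contains at most one anchor from each round. By Lemma 16, every final cluster contains an anchor or a set of $\mathscr A_L$. The final clustering is therefore $(D+L+1)$-sparse, and $D+L+1\le2^{KL}$ for large $K$. ◀

Finally, we choose the lengths of the epochs so that all values of $k$ are served at once.

**Proof of Theorem 14.** We return to the original scale. Gonzalez's algorithm [9] provides numbers $\gamma_k$ with $\mathrm{opt}_k\le\gamma_k\le2\,\mathrm{opt}_k$ for $1\le k\le n$. For $e\in\mathbb Z$, put
$$k(e)=\min\{k:\gamma_k\le\eta\beta^e\},\qquad\Lambda(e)=\lceil K\log\log(k(e)+2)\rceil.$$
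The function $\Lambda$ is non-increasing and at least 1.

The first epoch starts from the singletons at a power of $\beta$ below the smallest positive distance. An epoch starting at $\beta^e$ uses the smallest positive integer $L$ with $L\ge2\Lambda(e+L)$. Then $L\le2\Lambda(e)$, so the epoch raises the exponent by at most $(m+4)\Lambda(e)$. Formally, we let the epochs continue after only one cluster is left.

Call an epoch *long* if $L\ge\Lambda(e)$. If it is not long, then $\Lambda(e+L)\le L/2<\Lambda(e)/2$. In that case the value of $\Lambda$ has at least halved by the start of the next epoch.

Fix $k<n$, and let $a$ be minimal with $\gamma_k\le\eta\beta^a$. Then $\beta^a=O(\mathrm{opt}_k)$ and $\Lambda(a)=O(\log\log(k+2))$. The last epoch that starts at an exponent $e<a$ has $L\le a-e+2\Lambda(a)$. It therefore ends at exponent $a+O(\Lambda(a))$.

From then on, $\Lambda$ halves with each epoch until a long one occurs. Summing a geometric series, we find a long epoch that starts at an exponent $e\ge a$ and ends at exponent $a+O(\Lambda(a))$. Its parameter satisfies $L\le2\Lambda(a)$.

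Lemma 17 applies to this epoch with $k(e)\le k$ in place of $k$. Proposition 11, also applied with $k(e)$, now gives
$$\mathrm{cost}(\mathscr C_k)\le\mathrm{cost}(\mathscr C_{k(e)})\le(5c)^{3KL}\beta^{a+O(\Lambda(a))}\le(\log(k+2))^{O(1)}\,\mathrm{opt}_k.\qquad◀$$
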